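\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\pref}{\succsim}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Testing Domain Restrictions on Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is NP-complete to test whether a profile of partial orders extends to a
\emph{top monotonic}, a \emph{single-peaked} or a \emph{single-crossing} profile.
We ask whether some weaker restriction is easier to test. We prove that for every
fixed $k\geq 2$, it is NP-hard to distinguish profiles of partial orders that have
a \emph{1-Euclidean} extension from those for which every extension contains
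\emph{every} profile of $k$ linear orders over $k$ alternatives. Testing is
therefore NP-hard for every hereditary restriction that admits all 1-Euclidean
profiles and rejects at least one profile of linear orders. We then prove the same
for every restriction, hereditary or not, that admits all 1-Euclidean profiles and
ensures that any five agents have a weak Condorcet winner.
\end{abstract}

\begin{keyword}
Domain restrictions \sep incomplete preferences \sep top monotonicity \sep
Condorcet winners \sep promise problems.\\
\emph{JEL}: C63 and D71
\end{keyword}

\maketitle

\section{Introduction}

When a group of agents may rank a set of alternatives in any way, it can happen
that every alternative loses a majority vote to some other one. The classical
remedy is to restrict the preferences. The simplest restriction places agents and
alternatives on a line and lets each agent prefer whatever is closer. Such
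\emph{1-Euclidean} profiles are rare, and many weaker conditions have been
proposed. They include single-peakedness~\citep{Black}, single-crossingness, value
restriction~\citep{Sen}, single-peakedness on a tree~\citep{Demange}, and top
monotonicity~\citep{BM}.

To use such a condition, one has to be able to test it. For complete preferences
this is often possible in polynomial time; see the survey~\citep{ELP}. The problem
for top monotonicity was taken up by Aziz~\citep{Aziz} and was solved for weak
orders by Magiera and Faliszewski~\citep{MF}.

Often only some of the comparisons of each agent are known. The question is then
whether the given partial orders can be \emph{extended} to a profile that satisfies
the condition. This is NP-complete for top monotonicity~\citep{Aziz},
single-peakedness~\citep{FL} and single-crossingness~\citep{EFLO}, and also for a
variant of single-peakedness in which every agent ranks itself first~\citep{TT}.
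The reduction of Aziz applies to every condition that lies between single-peakedness
and top monotonicity.

These results leave open that a more generous condition is both useful and easy to
test. For example, if all chains in the partial orders have bounded length, as in
the instances of Aziz, then a fairly structured extension always exists: cut each
partial order into a few layers and sort every layer by one fixed ranking. Can some
structure always be found efficiently when the data really come from a line? We
show that it cannot, unless P${}={}$NP.

\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) is that for every fixed $k\geq2$, it
is NP-hard to tell whether some extension is 1-Euclidean or every extension contains
every profile of $k$ linear orders over $k$ alternatives.
\item Hence testing partial orders is NP-hard for \emph{every} restriction that
admits the 1-Euclidean profiles and forbids some fixed pattern of strict
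preferences, even if only among the agents' top alternatives
(Corollary~\ref{cor:pattern}). This covers top monotonicity, single-peakedness and
single-crossingness. It also covers value restriction, single-peakedness on a
circle, and restrictions with any fixed number of peaks, axes or exceptions.
\item Some restrictions, such as single-peakedness on a tree, forbid no pattern. We
prove NP-hardness for every restriction that admits the 1-Euclidean profiles and
gives any five agents a weak Condorcet winner (Corollary~\ref{cor:cw}).
\item We close with two tractable restrictions which show that these assumptions
cannot simply be dropped.
\end{itemize}

In scope, Corollary~\ref{cor:pattern} resembles the theorem of Lewis and
Yannakakis~\citep{LY} on vertex deletion for hereditary graph properties. The
difficulty is that an extension which merely misses one pattern has no axis from
which a solution could be read. We use the long code~\citep{BGS} and decode short
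lists of labels, as is usual for promise constraint satisfaction
problems~\citep{BBKO,BWZ}. The decoding rests on a lemma on the local form of
monotone orders on a grid (Lemma~\ref{lem:local}), and on the fact that an agent on
a line regards a point and its mirror image as equally good. The lemma is related
to the lexicographic Ramsey theorem of Fishburn and Graham~\citep{FG}. That theorem
finds one well-behaved subgrid for one order, whereas we need common scales that
work for most orders at most locations.

\section{Domain restrictions}

Let $N$ be a finite set of agents and $A$ a finite set of alternatives. A
\emph{profile} gives each agent $i$ a weak order $\pref_i$ on $A$, with strict part
$\succ_i$. A \emph{partial profile} gives each agent a strict partial order $P_i$.
A profile is an \emph{extension} of it if $a\mathrel{P_i}b$ implies $a\succ_i b$.
Extensions may thus have ties, but all our results also hold if only linear orders
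are allowed. We write $[k]=\{1,\dots,k\}$.

\begin{definition}[Testing a restriction]
A \emph{restriction} is any class $\D$ of profiles. \emph{Testing $\D$ on partial
orders} is the problem of deciding whether a partial profile has an extension in
$\D$. The restriction is \emph{hereditary} if it is closed under deleting and
renaming agents and alternatives.
\end{definition}

\begin{definition}[1-Euclidean]
A profile of linear orders is \emph{1-Euclidean} if agents and alternatives can be
placed on the real line so that $a\succ_i b$ exactly when $a$ is strictly closer to
$i$ than $b$ is.
\end{definition}

A small generic perturbation removes ties in distance and preserves strict
inequalities. This gives the following.

\begin{observation}\label{obs:perturb}
If agents and alternatives can be placed on the line so that $a$ is strictly closer
to $i$ than $b$ whenever $a\mathrel{P_i}b$, then the partial profile has a
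1-Euclidean extension.
\end{observation}

\begin{definition}[Patterns and universality]
A \emph{pattern} is a profile of linear orders. A profile \emph{contains} a pattern
if, up to renaming, the pattern arises from it by deleting agents and alternatives.
A profile is \emph{$k$-universal} if it contains every pattern with $k$ agents and
$k$ alternatives.
\end{definition}

We will always establish universality in the same way.

\begin{observation}\label{obs:grid}
Let $k\geq 2$. Suppose that there are agents $v_1,\dots,v_k$ and alternatives $a_t$,
$t\in[k]^k$, such that $t_j>t'_j$ implies $a_t\succ_{v_j}a_{t'}$. Then the profile
is $k$-universal.
\end{observation}

Indeed, the hypothesis forces the agents to be distinct, and likewise the
alternatives. An alternative of a given pattern is represented by $a_t$, where
$t_j$ is its rank from the bottom in the $j$th order.

Let $t_i(X)$ be the set of best elements of $X\subseteq A$ for agent $i$. A
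\emph{top alternative} is a member of some $t_i(A)$. For finite $A$, the condition
of Barber\`a and Moreno~\citep{BM} reads as follows.

\begin{definition}[Top monotonic]
A profile is \emph{top monotonic} if $A$ can be arranged on an axis with the
following property. Let $X$ be $A$ or a set of three top alternatives, and let
$x\in t_i(X)$, $y\in t_j(X)$ and $z\in X$, with $y$ strictly between $x$ and $z$.
Then $y\pref_i z$, and $y\succ_i z$ if $z\notin t_i(X)\cup t_j(X)$.
\end{definition}

\begin{remark}\label{rem:tm}
All 1-Euclidean profiles are top monotonic. Top monotonicity is not hereditary, but
it forbids the cyclic pattern $xyz$, $yzx$, $zxy$ on top alternatives. If, say, $y$
is the middle one on the axis, then the third agent must prefer $y$ to $x$.
\end{remark}

\section{Label constraints and monotone orders}

This section prepares the two tools for the main theorem.

\subsection{Label constraints}

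An instance of \textsc{Label Cover} is a bipartite multigraph with a map
$\phi_e\colon\Sigma\to\Sigma$ for every edge $e=(x,y)$, where $x$ is the left end.
A labelling $\ell$ of the vertices satisfies $e$ if $\phi_e(\ell(x))=\ell(y)$. We use
the following consequence of the PCP theorem and parallel
repetition~\citep{ALMSS,AS,Raz}. For every $\delta>0$ there is a finite $\Sigma$ for
which it is NP-hard to distinguish instances in which some labelling satisfies all
edges from those in which no labelling satisfies more than a fraction $\delta$ of
them.

\begin{definition}[Label system]
A \emph{$k$-ary label system} over a finite set $\Lambda$ consists of variables and
constraints. A constraint $c$ has $k$ distinct variables $c_1,\dots,c_k$ and $k$
maps $\pi_{c,1},\dots,\pi_{c,k}\colon\Lambda\to\Lambda$.

The system is \emph{satisfiable} if there are labels $\omega_x,\omega_c\in\Lambda$
for all variables $x$ and constraints $c$ such that
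$\pi_{c,i}(\omega_c)=\omega_{c_i}$ for all $c$ and $i$.

It is \emph{$d$-inconsistent} if for every choice of lists $J_x\subseteq\Lambda$ with
$|J_x|\leq d$, at least half of the constraints $c$ have pairwise disjoint sets
$\pi_{c,1}^{-1}(J_{c_1}),\dots,\pi_{c,k}^{-1}(J_{c_k})$.
\end{definition}

The next lemma is a form of the known layered version of \textsc{Label
Cover}~\citep{DGKR,BWZ}. We include the short derivation.

\begin{lemma}\label{lem:label}
For all $k\geq2$ and $d\geq1$ there is a finite $\Lambda$ such that it is NP-hard to
distinguish satisfiable from $d$-inconsistent $k$-ary label systems over $\Lambda$.
\end{lemma}

\begin{proof}
Take \textsc{Label Cover} with $\delta=1/(kd)^2$ and put $\Lambda=\Sigma^{k-1}$. The
variables are the $(k-1)$-tuples of vertices. Every tuple $c=(e_1,\dots,e_{k-1})$ of
edges $e_j=(x_j,y_j)$ is a constraint, with
\begin{align*}
c_i&=(y_1,\dots,y_{i-1},x_i,\dots,x_{k-1}),\\
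\pi_{c,i}(\sigma_1,\dots,\sigma_{k-1})&=
(\phi_{e_1}(\sigma_1),\dots,\phi_{e_{i-1}}(\sigma_{i-1}),\sigma_i,\dots,\sigma_{k-1}).
\end{align*}
If a labelling satisfies all edges, label the variables entry by entry and put
$\omega_c=\omega_{c_1}$. This satisfies the system.

Now suppose that no labelling satisfies more than a fraction $\delta$ of the edges.
Fix lists of size at most $d$ and indices $i<j$. If $\pi_{c,i}^{-1}(J_{c_i})$ meets
$\pi_{c,j}^{-1}(J_{c_j})$, then $\phi_{e_i}(\sigma_i)=\sigma'_i$ for some
$\sigma\in J_{c_i}$ and $\sigma'\in J_{c_j}$. Fix all edges of $c$ other than $e_i$.
Then $c_i$ depends only on $x_i$, and $c_j$ only on $y_i$. So each of the at most
$d^2$ pairs of positions in the two lists defines a labelling of the graph, completed
arbitrarily where a list is too short. The two sets therefore meet for at most a
fraction $d^2\delta$ of the choices of $e_i$. Summing over $i<j$ gives a fraction of
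at most $\binom k2d^2\delta<1/2$.
\end{proof}

\subsection{The local form of a monotone order}

Let $\Lambda=[L]$. We write $e_\lambda$ for the unit vectors of $\mathbb Z^\Lambda$
and $\one$ for the all-ones vector. For a positive integer $T$, put
\[
Z=\{1,\dots,T\}^\Lambda\qquad\text{and}\qquad G=\{-T,\dots,2T\}^\Lambda .
\]
A weak order on $G$ is \emph{monotone} if $g\succ g'$ whenever
$g(\lambda)>g'(\lambda)$ for all $\lambda$.

\begin{definition}[Support]
Fix integers $0=r_0<r_1<\dots<r_R<T$, called \emph{scales}. A nonempty set
$E\subseteq\Lambda$ is a \emph{support} of a monotone order $\pref$ at $z\in Z$ if
for all $\xi,\xi'\in\{r_0,\dots,r_R\}^\Lambda$,
\[
\max_{\lambda\in E}\xi(\lambda)>\max_{\lambda\in E}\xi'(\lambda)
\quad\Longrightarrow\quad z+\xi-\one\succ z+\xi'+\one .
\]
\end{definition}

So near $z$ the order follows the largest displacement within $E$, whatever happens
outside $E$. For example, an order given by a linear function with nonnegative
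coefficients has the coordinates with positive coefficient as a support, provided
that the scales grow fast enough. We show that arbitrary monotone orders behave in
this way at most points.

We will often use the fact that translating the uniform distribution on a cube with
$s$ integer points per side by a vector $w$ changes it by at most $L\|w\|_\infty/s$
in total variation distance.

\begin{lemma}\label{lem:local}
For all $L,R\geq1$ and $0<\eps<1$ there is a $T$ with the following property. For
every probability distribution on monotone orders on $G$, there are scales
$0=r_0<\dots<r_R<T$ such that a random order has a support at an independent uniform
point $z\in Z$ with probability at least $1-\eps$.
\end{lemma}

\begin{proof}
Put $B=3L+3$, $K=((R+1)(3L+2))^L$ and $\eta=\eps/(R+2K)$. By Ramsey's theorem there
is an $M$ such that every colouring of the pairs of an $M$-element set with
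$\lfloor L/\eta\rfloor+1$ colours has a monochromatic subset of size $2R+3$. Take
$T\geq 3LB^M/\eta$. All points used below are within $3B^M$ of $Z$ in every
coordinate, so they lie in $G$.

\emph{Choice of the scales.} For $a<b$ in $\{B,B^2,\dots,B^M\}$ and a point $p$, let
\[
E(p;a,b)=\{\lambda\in\Lambda : p+be_\lambda-a\one\succ p+a\one\}.
\]
Monotonicity gives
\begin{equation}\label{eq:nest}
E(p';a',b')\subseteq E(p;a,b)\qquad\text{if } b'\leq b\text{ and }\|p-p'\|_\infty<a'-a,
\end{equation}
because then $p+be_\lambda-a\one\succ p'+b'e_\lambda-a'\one$ and
$p'+a'\one\succ p+a\one$.

Colour the pair $a<b$ by $\lfloor \mathbb E\,|E(z;a,b)|/\eta\rfloor$, where the
expectation is over the order and $z$. Name the elements of a monochromatic set
\[
a<s_1<r_1<s_2<r_2<\dots<s_R<r_R<h<b ,
\]
and put $r_0=0$. Each element of this set is at least $B$ times the previous one.
From now on $a$ and $b$ denote these two numbers, and $E=E(z;a,b)$. Let $W$ be the
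set of vectors all of whose coordinates have the form $r_t+ja$ with $0\leq t\leq R$
and $0\leq j\leq 3L+1$. Then $|W|\leq K$, and $\|w\|_\infty<h-a$ for $w\in W$.

We claim that with probability at least $1-\eps$,
\begin{align}
E(z;s_t,r_t)&=E &&\text{for all } t\in[R],\label{eq:sens}\\
E(z+w;a,b)&\subseteq E &&\text{for all } w\in W.\label{eq:insens}
\end{align}
By \eqref{eq:nest}, $E(z;s_t,r_t)\subseteq E$. The expected sizes of these sets
differ by less than $\eta$, so the sets differ with probability less than $\eta$.
For the same reason, $E(z;h,b)\neq E(z;a,b)$ with probability less than $\eta$. The
distribution of $z+w$ is within $\eta$ of that of $z$. Hence
$E(z+w;a,b)=E(z+w;h,b)$ with probability at least $1-2\eta$, and the latter set is
contained in $E$ by \eqref{eq:nest}. The total probability of failure is at most
$(R+2K)\eta=\eps$.

\emph{The set $E$ is a support.} Assume \eqref{eq:sens} and \eqref{eq:insens}, and
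fix $t\in[R]$. Let $\mu_1,\dots,\mu_n$ be the labels outside $E$. For
$0\leq j\leq n$ define
\[
w_j(\lambda)=(3j+1)a+
\begin{cases}
r_R&\text{if }\lambda\in\{\mu_{j+1},\dots,\mu_n\},\\
r_{t-1}&\text{otherwise.}
\end{cases}
\]
For $j\geq1$ we have $w_j-a\one\in W$, so $\mu_j\notin E(z+w_j-a\one;a,b)$ by
\eqref{eq:insens}. Thus
\[
z+w_j\ \pref\ z+w_j-2a\one+be_{\mu_j}\ \succ\ z+w_{j-1},
\]
where the second step is by monotonicity. Every coordinate of $w_n$ is at most
$r_{t-1}+(3L+1)a<s_t$. It follows that
\begin{equation}\label{eq:descent}
z+s_t\one\succ z+w_0 .
\end{equation}
If $E$ were empty, then $w_0=(r_R+a)\one$ and \eqref{eq:descent} would contradict
monotonicity. So $E$ is nonempty.

Finally, let $\max_E\xi=r_t>\max_E\xi'$, with the first maximum attained at
$\lambda\in E$. Take the vector $w_0$ that belongs to this $t$. Then
\[
z+\xi-\one\ \succ\ z+r_te_\lambda-s_t\one\ \succ\ z+s_t\one\ \succ\ z+w_0\ \succ\ z+\xi'+\one
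\]
by monotonicity, \eqref{eq:sens}, \eqref{eq:descent} and monotonicity again.
\end{proof}

\section{Complexity of testing domain restrictions}

\subsection{Restrictions that forbid a pattern}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every fixed $k\geq2$, it is NP-hard to distinguish partial profiles that have a
1-Euclidean extension from partial profiles all of whose extensions are
$k$-universal. This holds even if for every alternative there is an agent whose
partial order ranks it above all others.
\end{theorem}

\begin{proof}
We choose the constants in the following order. Put
\[
\eps=\frac1{20k},\qquad q=\frac k\eps,\qquad C=2kq,\qquad d=kC .
\]
Let $\Lambda=[L]$ be given by Lemma~\ref{lem:label} for $k$ and $d$. Put
$R=\max(L,k^2)$, let $T$ be given by Lemma~\ref{lem:local} for $L$, $R$ and $\eps$,
and put $S=LT/\eps\geq 40T$. All these numbers depend only on $k$.

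\medskip\noindent\emph{The construction.}
We are given a $k$-ary label system over $\Lambda$. For every variable or constraint
$o$ and every $f\in\{-T,\dots,3S\}^\Lambda$, there is an alternative $(o,f)$. For
every constraint $c$ and every $u\in\{S,\dots,3S\}^\Lambda$, there is an agent
$(c,u)$.

Agent $(c,u)$ compares only the alternatives that belong to $c$ or to one of
$c_1,\dots,c_k$. Each label $\omega\in\Lambda$ suggests a placement on the line:
\[
(c,u)\text{ at }u(\omega)/2,\qquad (c,f)\text{ at }f(\omega),\qquad
(c_i,g)\text{ at }g(\pi_{c,i}(\omega)).
\]
Here the first item is the agent and the other two are alternatives. The agent
prefers one alternative to another if it is strictly closer for \emph{every}
$\omega$. This is a strict partial order. As in~\citep{Aziz}, we also add for each
alternative an agent who ranks it above all others and makes no further comparison.
The construction takes polynomial time.

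If the system is satisfiable, place alternative $(o,f)$ at $f(\omega_o)$ and agent
$(c,u)$ at $u(\omega_c)/2$. This respects all comparisons of these agents. Perturb
the alternatives slightly so that their positions are distinct, and put each added
agent at its favourite. By Observation~\ref{obs:perturb} there is a 1-Euclidean
extension.

Now let the system be $d$-inconsistent, and suppose that some extension is not
$k$-universal. Fix this extension. We show that supports are usually small, that
they form short lists, and that these lists yield a contradiction.

\medskip\noindent\emph{Supports and mirror images.}
Let $\pref_{c,i,u}$ be the weak order on $G$ in which agent $(c,u)$ ranks the
alternatives $(c_i,g)$, $g\in G$. It is monotone, because these alternatives lie to
the left of the agent in every suggested placement. Let $U=\{S+1,\dots,2S\}^\Lambda$.
Choose a constraint $c$, an index $i\in[k]$, $u\in U$ and $z\in Z$ uniformly and
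independently. By Lemma~\ref{lem:local} we can fix scales $r_0,\dots,r_R$ such that
\begin{equation}\label{eq:regular}
\Pr[\,\pref_{c,i,u}\text{ has no support at }z\,]\leq\eps .
\end{equation}

For an alternative $(c,f)$ and an agent $(c,u)$, put
\[
f^u(\omega)=\min\{f(\omega),\,u(\omega)-f(\omega)\}.
\]
This is the position of the alternative after reflecting it, if necessary, to the
left of the agent. The reflection preserves its distance to the agent. Let $E$ be a
support of $\pref_{c,i,u}$ at $z$, write $\pi=\pi_{c,i}$, and let
$\xi,\xi'\in\{r_0,\dots,r_R\}^\Lambda$ satisfy $\max_E\xi>\max_E\xi'$. Then, for
agent $(c,u)$ and with inequalities read coordinatewise,
\begin{equation}\label{eq:transfer}
f^u\geq(z+\xi)\circ\pi\ \text{ and }\ f'^{\,u}\leq(z+\xi')\circ\pi
\quad\Longrightarrow\quad (c,f)\succ(c,f').
\end{equation}
Indeed, $(c,f)\succ(c_i,z+\xi-\one)\succ(c_i,z+\xi'+\one)\succ(c,f')$. The outer
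comparisons belong to the partial order, and the middle one holds because $E$ is a
support.

\medskip\noindent\emph{Step 1: supports are usually small.}
Fix $c$, $i$ and $z$, and write $\pi=\pi_{c,i}$. Let $\theta$ be the probability, over
$u\in U$, that $\pref_{c,i,u}$ has a support of size at least $C$ at $z$. We show that
$\theta\leq4\eps$.

Choose $u\in U$ and a colouring $\chi\colon\Lambda\to[q]$ uniformly and
independently. For each colour $j$ put
\[
\rho_j=\sum_{\lambda:\,\chi(\lambda)=j}r_\lambda e_\lambda
\qquad\text{and}\qquad u_j=u+\rho_j\circ\pi .
\]
Call $j$ \emph{successful} if $\pref_{c,i,u_j}$ has a support at $z$ that contains at
least $k$ labels of colour $j$.

Fewer than $k$ colours are successful, whatever $u$ and $\chi$ are. Suppose instead
that, say, colours $1,\dots,k$ are successful, as witnessed by labels
$\lambda_{j,1}<\dots<\lambda_{j,k}$ for colour $j$. For $t\in[k]^k$ define
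\[
f_t(\omega)=
\begin{cases}
u(\omega)-z(\pi(\omega))&\text{if }\pi(\omega)\in\{\lambda_{1,t_1},\dots,\lambda_{k,t_k}\},\\
z(\pi(\omega))&\text{otherwise.}
\end{cases}
\]
In the first case $f_t(\omega)$ lies to the right of $u_j(\omega)/2$, and its mirror
image is $(z+\rho_j)(\pi(\omega))$. In the second case it lies to the left. Since
$\rho_j$ vanishes on the other colours,
\[
f_t^{u_j}=(z+r_\lambda e_\lambda)\circ\pi,\qquad\text{where }\lambda=\lambda_{j,t_j}.
\]
By \eqref{eq:transfer}, agent $(c,u_j)$ prefers $(c,f_t)$ to $(c,f_{t'})$ whenever
$t_j>t'_j$. Observation~\ref{obs:grid} makes the extension $k$-universal, a
contradiction.

In a fixed set of $C$ labels, the number of labels of colour $j$ has mean $2k$ and
variance at most $2k$. By Chebyshev's inequality it is less than $k$ with probability
at most $2k/(k+1)^2\leq1/2$. Given $\chi$, the distribution of $u_j$ is within
$LT/S=\eps$ of the uniform distribution on $U$. So the distribution of $(u_j,\chi)$
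is within $\eps$ of that of the independent pair $(u,\chi)$, and each colour is
successful with probability at least $\theta/2-\eps$. Hence
$q(\theta/2-\eps)\leq k$, that is, $\theta\leq4\eps$.

Call a support \emph{small} if it has fewer than $C$ elements. With
\eqref{eq:regular} we obtain
\begin{equation}\label{eq:small}
\Pr[\,\pref_{c,i,u}\text{ has no small support at }z\,]\leq5\eps .
\end{equation}

\medskip\noindent\emph{Step 2: the small supports form short lists.}
For a variable $x$ and $z\in Z$, let $J(x,z)$ be the union of all small supports at
$z$ of all orders $\pref_{c,i,u}$, where $(c,u)$ is any agent and $c_i=x$. We show
that $|J(x,z)|\leq d$.

Otherwise we can greedily choose $k$ of these supports $E_1,\dots,E_k$, belonging to
agents $v_1,\dots,v_k$, and labels
$\lambda_j\in E_j\setminus(E_1\cup\dots\cup E_{j-1})$. For $t\in[k]^k$ put
\[
\xi_t=\sum_{j=1}^k r_{(j-1)k+t_j}\,e_{\lambda_j}.
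\]
The set $E_j$ contains $\lambda_j$ and none of $\lambda_{j+1},\dots,\lambda_k$, so
$\max_{E_j}\xi_t=r_{(j-1)k+t_j}$. By the definition of a support and monotonicity,
$v_j$ prefers $(x,z+\xi_t)$ to $(x,z+\xi_{t'})$ whenever $t_j>t'_j$.
Observation~\ref{obs:grid} again gives a contradiction.

\medskip\noindent\emph{Step 3: the lists yield a contradiction.}
Choose a point $z_x\in Z$ for every variable $x$, a constraint $c$ and a vector
$p\in U$, all uniformly and independently. Put
\[
u_i=p+z_{c_i}\circ\pi_{c,i}\qquad(i\in[k]).
\]
Given $c$ and the points $z_x$, the distribution of each $u_i$ is within $\eps$ of
the uniform distribution on $U$. We sum over $i$ and use \eqref{eq:small}. With
probability at least $1-6k\eps>1/2$, every order $\pref_{c,i,u_i}$ has a small
support $E_i$ at $z_{c_i}$. By Step~2 and $d$-inconsistency, the sets
$\pi_{c,i}^{-1}(J(c_i,z_{c_i}))$ are pairwise disjoint with probability at least
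$1/2$. Fix an outcome for which both events occur. Then the sets
$D_i=\pi_{c,i}^{-1}(E_i)$ are pairwise disjoint.

For $t\in[k]^k$, let $\zeta_t$ be the vector that equals $r_{t_i}$ on $D_i$ for each
$i$ and is $0$ elsewhere, and put $f_t=p-\zeta_t$. Then
$f_t^{u_i}=z_{c_i}\circ\pi_{c,i}+\zeta_t$. Therefore
\[
(z_{c_i}+\xi^-)\circ\pi_{c,i}\ \leq\ f_t^{u_i}\ \leq\ (z_{c_i}+\xi^+)\circ\pi_{c,i},
\]
where $\xi^-$ and $\xi^+$ both equal $r_{t_i}$ on $E_i$, while outside $E_i$ they
equal $0$ and $r_R$ respectively. By \eqref{eq:transfer}, agent $(c,u_i)$ prefers
$(c,f_t)$ to $(c,f_{t'})$ whenever $t_i>t'_i$. So the extension is $k$-universal by
Observation~\ref{obs:grid}. This contradiction completes the proof.
\end{proof}

\begin{corollary}\label{cor:pattern}
Let $\D$ be a restriction that includes all 1-Euclidean profiles. Suppose that there
is a pattern that no profile in $\D$ contains on its top alternatives. Then testing
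$\D$ on partial orders is NP-hard. In particular, this holds if $\D$ includes all
1-Euclidean profiles, is hereditary, and omits some profile of linear orders.
\end{corollary}

\begin{proof}
Take $k\geq 2$ at least as large as the number of agents and the number of
alternatives of the pattern. Every $k$-universal profile contains the pattern. In
every extension of an instance of Theorem~\ref{thm:main}, all alternatives are top
alternatives. So a test for $\D$ separates the two cases of the theorem. For the
last statement, use the omitted profile as the pattern.
\end{proof}

If membership in $\D$ is in NP, then the problem is NP-complete, since an extension
can be guessed.

\begin{remark}
Corollary~\ref{cor:pattern} applies to top monotonicity by Remark~\ref{rem:tm}. The
same cyclic pattern shows that it applies to the 1-Euclidean, single-peaked,
single-crossing and value-restricted profiles. It also applies to every hereditary
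relaxation of the 1-Euclidean profiles that, for some $m$, allows fewer than $m!$
distinct linear orders in a profile over $m$ alternatives. Examples are
single-peakedness on a circle~\citep{PL}, at most $s$ peaks per agent on a common
axis, a partition of the agents into $s$ single-peaked groups, and single-peakedness
after deleting $s$ agents and $s$ alternatives, each for any fixed $s$. In all four
cases the number of distinct orders is at most exponential in $m$.
\end{remark}

It does not help to be told that the data come from a line.

\begin{corollary}
Fix $k\geq2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds an
extension that is not $k$-universal for every partial profile that has a 1-Euclidean
extension.
\end{corollary}

\begin{proof}
Run the algorithm, with its time bound enforced, on an instance of
Theorem~\ref{thm:main}. As $k$ is fixed, we can check in polynomial time whether the
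output is an extension that is not $k$-universal. This separates the two cases.
\end{proof}

\subsection{Restrictions that guarantee Condorcet winners}

A restriction can guarantee majority winners without forbidding any pattern. For
instance, a profile that is single-peaked on a star may be arbitrary on the leaves.
Such restrictions need a different reduction.

Within a group of agents, $a$ \emph{beats} $b$ if more of them strictly prefer $a$ to
$b$ than $b$ to $a$. A \emph{weak Condorcet winner} of the group is an alternative
that no alternative in $A$ beats.

\begin{theorem}\label{thm:cw}
It is NP-hard to distinguish partial profiles that have a 1-Euclidean extension from
partial profiles for which every extension has five agents without a weak Condorcet
winner.
\end{theorem}

\begin{proof}
We reduce from \textsc{3-Sat}. A \emph{cell} consists of four alternatives $x,y,s,z$.
Each clause has a \emph{block} of three cells, one for each of its literals. Each
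variable has a block of two cells, one for each of its two literals. A clause cell is
\emph{linked} to the variable cell of the opposite literal. The agents have the
partial orders generated by the following comparisons, where ``rest'' stands for all
other alternatives in $A$.
\begin{itemize}
\item Each cell has two agents $\alpha,\alpha'$ with
$y\succ s\succ z\succ x\succ\text{rest}$, two agents $\beta,\beta'$ with
$s\succ z\succ y\succ\text{rest}$, and an agent $\tau$ with $x\succ\text{rest}$.
\item Each block has a \emph{chooser} with $z_i\succ x_i\succ y_{i+1}$ for all its
cells $i$, which are numbered cyclically.
\item Each linked pair of cells $(x,y,s,z)$ and $(\bar x,\bar y,\bar s,\bar z)$ has
three \emph{linkers}, each with $x\succ y\succ\bar s$ and $\bar x\succ\bar y\succ s$.
\end{itemize}

Suppose that the formula is satisfiable, and fix a satisfying assignment. In every
block, switch \emph{on} one cell whose literal is true. The other cells are
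\emph{off}. Linked cells are never both on. Give the alternatives of a block the
following local coordinates, where $j\in\{1,2\}$ counts cyclically from the cell that
is on.
\[
\begin{array}{l|cccc}
&y&s&z&x\\\hline
\text{cell that is on}&-1001&-1000&0&1\\
j\text{th cell after it}&100j+4&100j+1&100j&100j+10
\end{array}
\]
In the $n$th clause block, local coordinate $t$ means the point $-10^4n+t$. In the
$n$th variable block, it means $10^4n-t$.

Place $\alpha,\alpha'$ at $y$ and $\tau$ at $x$. Place $\beta,\beta'$ at $s$ if their
cell is off, and at local coordinate $-500.25$ if it is on. Place each chooser at
local coordinate $0$. The table shows that all comparisons of these agents are
respected.

Place each linker halfway between the midpoint of $y,s$ and the midpoint of
$\bar y,\bar s$, at distance $\Delta$ from both. It lies between the two blocks, so in
each of them it is closer to larger local coordinates. In particular $x$ is closer
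than $y$, and $\bar x$ is closer than $\bar y$. Its distances to $y$ and $s$ are
$\Delta-\frac32$ and $\Delta+\frac32$ if the cell is off, and $\Delta+\frac12$ and
$\Delta-\frac12$ if it is on. The same holds for $\bar y$ and $\bar s$. As at least
one of the two cells is off, $y$ is closer than $\bar s$ and $\bar y$ is closer than
$s$. By Observation~\ref{obs:perturb} there is a 1-Euclidean extension.

Conversely, take an extension in which any five agents have a weak Condorcet winner.
We show that the formula is satisfiable. Call a cell \emph{selected} if its chooser
has $x\succ y$. Every block has a selected cell, since otherwise
$y_i\pref x_i\succ y_{i+1}$ would hold all around the block.

We claim that two linked cells are not both selected. Suppose that they are. Each of
their linkers has $y\succ s$ or $\bar y\succ\bar s$, since otherwise
$s\pref y\succ\bar s\pref\bar y\succ s$. By symmetry we may assume that two linkers
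$u,u'$ have $y\succ s$. Let $v$ be the chooser of the cell $(x,y,s,z)$, so that $v$
has $z\succ x\succ y$. There are two cases.
\begin{itemize}
\item One of the two linkers, say $u$, has $y\succ z$. Consider
$v,u,\alpha,\alpha',\tau$. Here $z$ beats $x$ through $v,\alpha,\alpha'$, and $x$ beats
$y$ through $v,u,\tau$. Further, $y$ beats $s$ and $z$ through $u,\alpha,\alpha'$, and
$x$ beats everything outside the cell through $\alpha,\alpha',\tau$.
\item Both linkers have $z\pref y$. Consider $u,u',\alpha,\beta,\beta'$. Here $z$ beats
$y$, since $\beta,\beta'$ strictly prefer $z$ and only $\alpha$ strictly prefers $y$.
Further, $y$ beats $s$ through $u,u',\alpha$, and $s$ beats every alternative other
than $y$ and itself through $\alpha,\beta,\beta'$.
\end{itemize}
In both cases five agents have no weak Condorcet winner, which proves the claim.

For each variable, pick a selected cell of its block and make that literal true. Each
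clause has a selected cell. The variable cell of the opposite literal is not selected,
so the literal of the clause cell is true.
\end{proof}

\begin{corollary}\label{cor:cw}
Let $\D$ be a restriction that includes all 1-Euclidean profiles. If in every profile
in $\D$ any five agents have a weak Condorcet winner, then testing $\D$ on partial
orders is NP-hard.
\end{corollary}

This is immediate from Theorem~\ref{thm:cw}. It covers single-peakedness on a
tree~\citep{Demange}. More generally, it covers every sufficient condition for a weak
Condorcet winner that holds for 1-Euclidean profiles and survives the departure of
agents.

One might suspect that every useful restriction is hard to test on partial orders. The
first example shows that this is false once 1-Euclidean profiles may be rejected. The
second shows that it matters in Corollary~\ref{cor:cw} that the guarantee extends to
groups of agents.

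\begin{example}
Consider the profiles of linear orders in which every nonempty $X\subseteq A$ has a
member that each agent ranks first or last within $X$. These are the caterpillar
group-separable profiles~\citep{FKO}. The restriction is hereditary and implies value
restriction. It can be tested on partial orders by a peeling argument like the one
used for betweenness in~\citep{Mak}.

Repeatedly delete an alternative that, among those remaining, is maximal or minimal
for each agent. If this gets stuck at a nonempty set $X$, then $X$ violates the
condition in every extension. Otherwise, reinsert the alternatives in reverse order.
Each agent puts the new alternative on top if it was maximal for that agent, and at
the bottom otherwise. This gives an extension. In any set $X$, the member that was
deleted first is ranked first or last by every agent.
\end{example}

\begin{example}
The profiles in which the whole set $N$ has a weak Condorcet winner include all
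1-Euclidean profiles. This restriction can be tested on partial orders as
in~\citep{KL}. For each alternative $a$, let every agent rank $a$ strictly above
everything that is not already above $a$, and check whether $a$ is unbeaten.
\end{example}

\section{Conclusion}

We showed that the hardness of testing top monotonicity on partial orders cannot be
avoided by relaxing the condition in the usual ways. A restriction that admits all
1-Euclidean profiles is NP-hard to test as soon as it forbids one pattern, or
guarantees a weak Condorcet winner to any five agents. Efficient tests must therefore
give up some 1-Euclidean profiles, give up both kinds of structure, or limit the form
of the missing information. The last route succeeds for single-peakedness when the
partial orders are weak orders~\citep{FL}.

Two questions remain. The constants in Theorem~\ref{thm:main} grow very quickly with
$k$, and we do not know how fast $k$ may grow with the size of the input. We also do
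not know whether the theorem holds with group-separable profiles in place of
1-Euclidean ones.

\end{document}
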